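# Limits of Column Subset Selection for Bayesian D-Optimal Designs with Polynomial Forward Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** For linear inverse problems, Eswar, Rao, and Saibaba showed that $k$ sensors chosen from $m$ candidates by column subset selection are as informative as the $k$ dominant singular directions observed with the noise inflated by a factor $q$. They asked whether the approach extends to nonlinear problems. This paper determines the price of the extension for polynomial forward maps of degree $D$, with a Gaussian prior and independent Gaussian noise. The benchmark uses the singular values of the Jacobian and is averaged over the prior. Suppose a design must collect a fixed fraction, below $1-1/e$, of this benchmark, up to an additive $O(kD)$. Then the best possible factor is
$$q_*=\sqrt{m/k}\;\min\{D,\log(em/k)\}^{(D-1)/2}$$
up to $e^{O(D)}$, uniformly in $m$, $k$, the parameter dimension, and the noise level. An explicit example gives the lower bound, and greedy selection on the prior-averaged criterion attains it. For the full benchmark, with the same additive term, determinantal sampling from one Jacobian at a random prior draw attains $k^{(D-1)/2}q_*$ in expectation. Deterministic pivoting on that Jacobian is provably worse: for fixed $k$ and $D\ge2$, it needs a factor of order $\sqrt m\,(\log m)^{(D-1)/2}$ instead of $\sqrt m$. All guarantees concern the exact expected information gain.

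## 1. Introduction

Sensor placement is a basic task in optimal experimental design (OED). There are $m$ candidate sensors, a budget allows $k$ of them, and the D-optimal criterion scores a choice by its expected information gain. For a linear forward map, each sensor is a column of a matrix $\mathbf A$, and the task becomes a column subset selection problem (CSSP).

Eswar, Rao, and Saibaba [10] used this connection to prove guarantees of a particular form. The selected sensors gain at least $\sum_{j\le k}\log(1+\sigma_j(\mathbf A)^2/q^2)$, with $q$ of order at most $\sqrt{km}$. The factor $q$ does not depend on the operator, the parameter dimension, or the noise. It measures the cost of using individual sensors in place of the best linear combinations of all sensors. Two of their closing questions are whether the techniques apply to nonlinear problems, and whether determinantal sampling brings a real benefit.

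A nonlinear map has a different matrix $\mathbf A(\theta)$ at every parameter $\theta$. The linear theory supplies good columns for each of them, but the sensors must be installed before $\theta$ is known. We quantify the resulting loss for polynomial maps, a class that includes intensity measurements, truncated Born series, and polynomial chaos surrogates.

**Contributions and features.** The setting and the benchmark are defined in Section 2.

1. **A lower bound** (Section 3). A guarantee of a fixed fraction of the benchmark, up to an additive $O(kD)$, requires $q\ge e^{-O(D)}q_*$. This holds whatever the algorithm.
2. **One random linearization** (Section 4). A truncated singular value decomposition (SVD) of one Jacobian, followed by randomly pivoted QR, attains the full benchmark in expectation with factor $k^{(D-1)/2}q_*$, up to an additive $O(kD)$.
3. **A separation** (Section 4). For fixed $k$ and $D\ge2$, the deterministic pivoting of [10], applied to that Jacobian, loses a further factor of exact order $(\log m)^{(D-1)/2}$.
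4. **A matching bound for every $k$** (Section 5). Greedy selection on the prior-averaged criterion attains $q_*$ itself, for any fixed fraction below $1-1/e$ and up to an additive $O(kD)$. With $O(k)$ sensors it attains any fixed fraction below one.

For the full benchmark with exactly $k$ sensors, a gap of $k^{(D-1)/2}e^{O(D)}$ remains. Proofs are collected in Section 6, and standard facts are stated in Appendix A.

## 2. Preliminaries

### 2.1. Notation and matrix preliminaries

We write $[m]=\{1,\dots,m\}$, and $\mathbf A_S$ for the columns of $\mathbf A$ indexed by $S$. The rank-$k$ truncated SVD is $\mathbf U_k\mathbf\Sigma_k\mathbf V_k^\top$. As in [10], let $\Psi(\mathbf G)=\log\det(\mathbf I+\mathbf G^\top\mathbf G)$. The standard Gaussian measure is $\gamma$, logarithms are natural, and $C$ denotes an absolute constant that may change between occurrences.

The Golub–Klema–Stewart (GKS) approach selects $S$ by a pivoted QR factorization of $\mathbf V_k^\top$. Strong rank-revealing QR [12] with parameter $f\ge1$ ensures that every column of $\mathbf V_k^\top$ is a combination of the selected ones with coefficients at most $f$ in magnitude. The resulting bound [10, Corollary 3.3 and Section 7.1] is
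$$\Psi(\mathbf A_S)\ge\Psi(\mathbf\Sigma_k/q_f),\qquad q_f=\sqrt{1+f^2k(m-k)}.\tag{2.1}$$

### 2.2. Background on nonlinear inverse problems and OED

Consider the measurement equation
$$\mathbf d=F(\theta)+\epsilon,\qquad\theta\sim\mathcal N(0,\mathbf I_n),\quad\epsilon\sim\mathcal N(0,\mathbf I_m),$$
where $\theta$ and $\epsilon$ are independent and each $F_j$ is a polynomial of degree at most $D$, with $D\ge1$. Any Gaussian prior and any independent Gaussian noise reduce to this form by changes of variable that preserve the degree bound. The coefficients are unrestricted, so our bounds are uniform in the noise level. We assume $1\le k\le\min\{m,n\}$.

Let $\mathbf A(x)\in\mathbb R^{n\times m}$ have columns $\nabla F_j(x)$. Define
$$\phi(S)=2\,\mathrm{MI}(\theta;\mathbf d_S),\qquad\psi_x(S)=\Psi(\mathbf A(x)_S),\qquad\bar\phi(S)=\mathbb E\,\psi_\theta(S),$$
where MI is mutual information. Thus $\phi$ is twice the exact expected information gain, and $\bar\phi$ is the usual prior-averaged linearized criterion [4]. Both equal the criterion of [10] when $F$ is linear. The benchmark is the prior average of the right side of (2.1), with a general factor $q$:
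$$B(q)=\mathbb E\,\Psi(\mathbf\Sigma_k(\theta)/q).$$
Interlacing gives $\bar\phi(S)\le B(1)$ for $|S|\le k$. Throughout,
$$p=D-1,\qquad\ell=\log(em/k),\qquad q_*^2=(m/k)\min\{D,\ell\}^{p}.$$

**Challenges and related work.** The closest work is [10]. Later work treats Gaussian processes [5], greedy pivoting [15], and volume sampling [18], in each case for a single fixed matrix. For nonlinear problems, Wu, Chen, and Ghattas [22] combine linearizations at prior samples with leverage scores and greedy swaps. Chen, Arnaud, Baptista, and Zahm [6] select sensors using a gradient-based information bound whose error term scales with the inverse noise variance. Certified design criteria are studied in [9].

We are not aware of an earlier counterpart of (2.1) for $D\ge2$, or of a lower bound on its factor. We claim no novelty for $D=1$. The new difficulty is selection bias: sensors chosen because they look good at one linearization point may be poor elsewhere.

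**Other related work.** Our proofs borrow several ideas. Dimension-free moment comparisons for polynomials are due to Bourgain [2] and Carbery and Wright [3]. Restriction to a random great circle follows Kane [16], and Lemma 6.1 is a higher-codimension form of his surface area argument; see [17] for related density estimates. Russo and Zou [21] bound selection bias by mutual information. The sampler in Algorithm 4.1 is that of [14], and related samplers are used for CSSP and linear design in [7, 8]. The last step of the greedy analysis is the recurrence of [20].

## 3. Limits of column subset selection for OED

In the following example each sensor has a random gain. The gain is usually moderate, but among many candidates a few are always very large. The singular values reflect those few, and a fixed design cannot locate them.

**Theorem 3.1 (Lower bound).** *Let $1\le k\le m$, $D\ge1$, and $\lambda\ge1$. There is a forward map of degree at most $D$ such that:*

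*(a) every $S\subseteq[m]$ satisfies $\max\{\phi(S),\bar\phi(S)\}\le|S|(2\log\lambda+8D)$;*

*(b) $B(q)\ge2k\log(\lambda q_*/q)-CkD$ for every $q>0$;*

*(c) a fixed $\mathbf V\in\mathbb R^{m\times k}$ with orthonormal columns satisfies $2\,\mathrm{MI}(\theta;\mathbf V^\top\mathbf d)\ge2k\log(\lambda q_*)-CkD$.*

*Proof.* See Section 6.2.

Part (c) shows that the gap is not an artifact of linearization, since $k$ fixed averages of the data do collect the missing information.

For $0<\beta\le1$ and $b\ge0$, call $q$ **$(\beta,b)$-admissible** for $(m,k,D)$ if every forward map of degree at most $D$, in every parameter dimension, has a design with $|S|\le k$ and
$$\phi(S)\ge\beta B(q)-bkD.\tag{3.1}$$
Let $q_{\beta,b}$ be the infimum of the admissible factors.

**Corollary 3.2 (The optimal factor).** *There are constants $b_0(\beta)$ and $c=c(\beta,b)$ such that, for $b\ge b_0(\beta)$ and all $m,k,D$,*
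$$e^{-cD}q_*\le q_{\beta,b}\le\begin{cases}q_*,&0<\beta<1-1/e,\\ k^{(D-1)/2}q_*,&1-1/e\le\beta\le1.\end{cases}$$
*The lower bound holds for every $b\ge0$.*

*Proof.* See Section 6.2.

We now interpret the bounds. Beyond the linear cost $\sqrt{m/k}$, nonlinearity costs $\ell^{(D-1)/2}$ until $m/k$ reaches about $e^D$. After that the extra cost stays at $D^{(D-1)/2}$, however many candidates are added. Once $m/k$ exceeds a constant depending on $(\beta,b)$, the factor must grow exponentially in $D$. In particular, no factor depending only on $m$ and $k$ extends (2.1) to all smooth maps.

The additive term in (3.1) can be removed at the expense of a larger factor.

**Proposition 3.3.** *Every forward map of degree at most $D$ has a design with $|S|\le k$ and $\phi(S)\ge B(q)$, where $q^2=C^Dm(kD)^{D-1}$.*

*Proof.* See Section 6.2.

For $m\ge ke^D$, Corollary 3.2 shows that this factor is optimal up to $(2k)^{O(D)}$.

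## 4. Randomized subset selection

### 4.1. Sampling algorithm

The linearization point should be random. To see this, let $m>k$ and $D\ge2$, and take any deterministic method that evaluates $F$ and its Jacobian at fewer than $n$ points. Run it on $F=0$. Choose a unit vector $v$ orthogonal to the queried points and an index $j$ outside its output. Setting $F_j(\theta)=\lambda(v^\top\theta)^2$ changes none of the answers. The output then has $\phi(S)=0$, while $B(q)\to\infty$ as $\lambda\to\infty$.

**Algorithm 4.1** (OED from one random linearization). *Input:* $F$, $k$, and $q>0$.

1. Draw $w\sim\gamma$ and compute $\mathbf\Sigma_k$ and $\mathbf V_k$ for $\mathbf A(w)$.
2. Keep column $j$ of $\mathbf V_k$ with probability $\sigma_j^2/(q^2+\sigma_j^2)$, independently for each $j$. Call the result $\widehat{\mathbf V}$.
3. Run pivoted QR on $\widehat{\mathbf V}^\top$, drawing each pivot with probability proportional to its squared residual norm.
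4. Let $T$ be the set of pivots. Return any $S\supseteq T$ with $|S|=k$.

**Computational cost.** The algorithm needs one truncated SVD and $O(mk^2)$ further flops, as does GKS with column-pivoted QR.

### 4.2. Analysis of the sampling

**Theorem 4.1 (Random pivoting).** *For every forward map of degree at most $D$, Algorithm 4.1 with $q=k^{(D-1)/2}q_*$ satisfies*
$$\mathbb E\,\phi(S)\ge B(q)-CkD.$$

**Theorem 4.2 (Deterministic pivoting).** *Let $S$ be selected by GKS with parameter $f$ from $\mathbf A(w)$, where $w\sim\gamma$.*

*(a) Every forward map of degree at most $D$ satisfies*
$$\mathbb E\,\phi(S)\ge B\big(q_f(k\ell)^{(D-1)/2}\big)-CkD.$$

*(b) Fix $k$, $f$, and $D\ge2$. For all large $m$ there is a forward map of degree $D$ with $\mathbb E\,\phi(S)\le8kD+o(1)$ and, for every $q>0$,*
$$B(q)\ge k\log\frac{L(\log L)^{D-1}}{f^2q^2},\qquad L=\Big\lfloor\frac m{2k}\Big\rfloor.$$

*Proofs.* See Section 6.3.

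For fixed $k,f,D$, GKS therefore needs a factor of exact order $\sqrt m\,(\log m)^{(D-1)/2}$ to satisfy (3.1) in expectation. On the example in (b), GKS collects a bounded amount of information, while Algorithm 4.1 collects at least $k(D-1)\log\log m-O(1)$.

## 5. Greedy subset selection

The power of $k$ in Theorem 4.1 arises because its proof makes the whole design nearly independent of the linearization point. By submodularity, it is enough to make each sensor nearly independent of that point, at the cost of a constant fraction of the information.

Let $S_0=\emptyset$, and obtain $S_{t+1}$ from $S_t$ by adding a sensor that maximizes $\bar\phi$. We assume that the prior averages are evaluated exactly.

**Theorem 5.1 (Greedy selection).** *Let $k\le s\le m$ and $0<\varepsilon\le1/2$. Every forward map of degree at most $D$ satisfies*
$$\phi(S_s)\ge\big(1-e^{-s/k}-\varepsilon\big)B(q_*)-CsD\log(1/\varepsilon).$$

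*Proof.* See Section 6.4.

The classical greedy bound [20] compares against the best fixed design. Here the comparison is with singular directions that change with $\theta$.

## 6. Proofs

### 6.1. Auxiliary lemmas

The first lemma transfers guarantees from $\bar\phi$ to $\phi$.

**Lemma 6.1.** *Every $S$ satisfies $\phi(S)\ge\bar\phi(S)-|S|\log(eD^2)\ge\bar\phi(S)-2D|S|$.*

*Proof.* Let $s=|S|\ge1$ and $\xi=(\theta,\epsilon_S)$, and write $\mathbf d_S=G(\xi)$. The map $G$ has degree at most $D$, and
$$J(\xi):=\det(G'G'^\top)^{1/2}=e^{\psi_\theta(S)/2}.$$
Let $\varrho$ be the density of $\mathbf d_S$.

Take a standard Gaussian matrix $\mathbf W\in\mathbb R^{(n+s)\times(s+1)}$ and consider $u\mapsto G(\mathbf Wu)$ on the unit sphere $\mathbb S^s$. Its Jacobian is $|\det(G'(\mathbf Wu)\mathbf W\mathbf U)|$, where $\mathbf U$ is an orthonormal basis of $u^\perp$. Since $\mathbf{WU}$ is independent of $\mathbf Wu\sim\gamma$, the conditional mean of this Jacobian is $\kappa_sJ(\mathbf Wu)$. Here $\kappa_s=2^{s/2}\Gamma(\frac{s+1}2)/\sqrt\pi$ is the mean absolute determinant of an $s\times s$ standard Gaussian matrix.

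By (A4), every value has at most $2D^s$ preimages with nonzero Jacobian. The area formula gives
$$\kappa_s|\mathbb S^s|\;\mathbb E[\varrho(G(\xi))J(\xi)]\le2D^s.$$
As $\kappa_s|\mathbb S^s|=2(2\pi)^{s/2}$, Jensen's inequality yields
$$\mathbb E\log\varrho(\mathbf d_S)+\tfrac12\bar\phi(S)\le s\log D-\tfrac s2\log(2\pi).$$
Finally, $\phi(S)=-2\,\mathbb E\log\varrho(\mathbf d_S)-s\log(2\pi e)$. ∎

For $0<\rho\le1$, let $\omega_\rho$ be uniform on the angles within $\rho$ of $\pm\pi/2$. Note that $|\cos\omega_\rho|\le\rho$. Put $C_0=1500$.

**Lemma 6.2.** *Let $P\ge1$ be a polynomial on $\mathbb R^n$ of degree at most $2N$.*

*(a) For all $x,g\in\mathbb R^n$,*
$$\log P(x)\le\mathbb E\log P(x\cos\omega_\rho+g\sin\omega_\rho)+N\log(C_0/\rho^2).$$

*(b) For every probability measure $\nu$,*
$$\int\log P\,d\nu\le\int\log P\,d\gamma+8N\big(\mathrm{KL}(\nu\|\gamma)+\log4\big).$$

*(c) If $N\ge1$, then $\log\int P\,d\gamma\le\int\log P\,d\gamma+N\log(CN)$.*

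*Proof.* We may assume $N\ge1$. The function $Q(\omega)=P(x\cos\omega+g\sin\omega)$ is a positive trigonometric polynomial of degree at most $2N$. Hence $Q(\omega)=c\prod_\zeta|e^{i\omega}-\zeta|$, with at most $4N$ factors. For any angle $\alpha$,
$$\frac{|e^{i\alpha}-\zeta|}{|e^{i\omega}-\zeta|}\le1+\frac2{|e^{i\omega}-\zeta|}\le\frac3{|\sin(\omega-\arg\zeta)|}.\tag{6.1}$$

(a) Take $\alpha=0$ and pair $\omega$ with $\omega-\pi$. One of the points $\pm e^{i\omega}$ is at distance at least one from $\zeta$, and there the ratio in (6.1) is at most 3. The average of $-\log|\sin|$ over an interval of length $2\rho$ is at most $\log(\pi e/(2\rho))$. Each factor therefore contributes at most $\log3+\frac12\log(\pi e/(2\rho))$ to $\log Q(0)-\mathbb E\log Q(\omega_\rho)$. Sum over the factors.

(b) Let $x,g$ be independent standard Gaussian vectors, and let $\omega$ be uniform on the circle. Jensen's inequality and rotation invariance give
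$$\mathbb E\exp\Big(\frac{\log P(x)-\mathbb E\log P(g)}{8N}\Big)\le\mathbb E\Big(\frac{Q(\omega-\pi/2)}{Q(\omega)}\Big)^{1/(8N)}.$$
By (6.1) and Hölder's inequality, the right side is at most $\mathbb E(3/|\sin\omega|)^{1/2}\le4$. Apply the Gibbs inequality (A2).

(c) Let $d\nu=P\,d\gamma/\int P\,d\gamma$ and $K=\mathrm{KL}(\nu\|\gamma)$. Then $\log\int P\,d\gamma=\int\log P\,d\nu-K$. Apply (a) with independent $x\sim\nu$ and $g\sim\gamma$, and with $\rho^2=1/(8N)$. By (A3), the rotated point has divergence at most $K/(8N)$ from $\gamma$. Apply (b) to its law, and the terms in $K$ cancel. ∎

A **random design** is a pair $(x,T)$ with $x\sim\gamma$ and $T\subseteq[m]$. Write $h_j(x)=\mathbb P(j\in T\mid x)$ and $\mu_j=\mathbb Eh_j$. We measure the dependence of $T$ on $x$ jointly and sensor by sensor:
$$I=\mathrm{MI}(x;T)=\sum_{U\subseteq[m]}\mathrm{Ent}\big(\mathbb P(T=U\mid x)\big),\qquad I_1=\sum_j\mathrm{Ent}(h_j).$$

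**Lemma 6.3 (Decorrelation).** *Let $(x,T)$ be a random design and $0<\rho\le1$. Set $x'=x\cos\omega_\rho+g\sin\omega_\rho$, with $g\sim\gamma$ and $\omega_\rho$ drawn independently. Then $(x',T)$ is a random design whose values of $I$ and $I_1$ are at most $\rho^2$ times the original ones. For every fixed $S$,*
$$\mathbb E\psi_x(S\cup T)\le\mathbb E\psi_{x'}(S\cup T)+p\,(|S|+\mathbb E|T|)\log(C_0/\rho^2).\tag{6.2}$$
*If $|T|\le k$ and $\rho^2I\le1$, then also*
$$\mathbb E\psi_x(T)\le\mathbb E\bar\phi(T)+p\,\mathbb E|T|\log\rho^{-2}+CkD.\tag{6.3}$$

*Proof.* The vector $x'$ is standard Gaussian and independent of $\omega_\rho$. Conditional probabilities given $x'$ are obtained from those given $x$ by applying the operator $U_{\cos\omega_\rho}$ of (A3) and averaging over the angle. The contraction follows from (A3) and the convexity of Ent.

For each set $U$, the function $e^{\psi_x(U)}$ is a polynomial in $x$ of degree at most $2p|U|$, and it is at least one. Lemma 6.2(a), applied conditionally on $(x,T,g)$, gives (6.2).

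For (6.3), take $S=\emptyset$ and apply Lemma 6.2(b), with $N=kp$, to the law of $x'$ given $T$. The average of these divergences is $\mathrm{MI}(x';T)\le1$. ∎

### 6.2. Proofs of Section 3

*Proof of Theorem 3.1.* Let $L=\lfloor m/k\rfloor$, and let $r$ be the largest even integer not exceeding $p$. Take $\theta=(x_1,\dots,x_L,z_1,\dots,z_k)$ and
$$F_{l,i}(\theta)=\lambda x_l^rz_i,\qquad l\le L,\ i\le k.$$
The remaining components of $F$ are zero.

(a) Let $y=\lambda x^rz+\epsilon$ be one reading. Comparison with the density $(2\lambda)^{-1}(1+|y|/\lambda)^{-2}$ bounds its differential entropy by $\log(2\lambda)+2\,\mathbb E\log(1+|y|/\lambda)$. We have
$$1+|y|/\lambda\le(1+|x|)^r(1+|z|)(1+|\epsilon|),$$
so the last expectation is at most $(r+2)\log2$. Hence $\phi(\{j\})\le2\log\lambda+6D$. This step does not use the parity of $r$. Subadditivity of entropy and Lemma 6.1 give (a).

(b) Put $X=L^{-1}(\sum_lx_l^r)^2$. The $k$ rows of $\mathbf A(\theta)$ corresponding to the $z_i$ are orthogonal, each with squared norm $\lambda^2\sum_lx_l^{2r}\ge\lambda^2X$. Thus $\sigma_k^2\ge\lambda^2X$, and it suffices to prove
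$$\mathbb E\log X\ge\log q_*^2-CD.\tag{6.4}$$

For every integer $a\ge1$,
$$\mathbb E\log\max_{l\le a}x_l^2\ge\log\log(ea)-C.\tag{6.5}$$
Indeed, for large $a$, the maximum exceeds $\log a$ except with probability at most $1/a$. On the exceptional event, bound its logarithm below by $\log x_1^2$ and use Cauchy–Schwarz. Bounded values of $a$ are absorbed in $C$.

Take $a=\min\{L,\lceil e^D\rceil\}$ and form $\lfloor L/a\rfloor\ge L/(2a)$ disjoint groups of $a$ indices. Since $r$ is even, we may keep only the largest term from each group in $\sum_lx_l^r$. The arithmetic–geometric mean inequality and (6.5) give
$$\mathbb E\log X\ge\log L-2\log(2a)+r\big(\log\log(ea)-C\big).$$
Now $L\ge m/(2k)$, $\log a\le D+1$, $r\ge p-1$, and $\log(ea)\ge\frac12\min\{D,\ell\}$. This proves (6.4).

(c) The averages $L^{-1/2}\sum_ld_{l,i}$ equal $\lambda\sqrt X\,z_i$ plus independent unit noise. Their information about $\theta$ is at least their information about $z$ given $x$, which is $\frac k2\mathbb E\log(1+\lambda^2X)$. Apply (6.4). ∎

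*Proof of Corollary 3.2.* Apply (3.1) to the example with $\lambda=1$. This gives
$$8kD\ge\beta\big(2k\log(q_*/q)-CkD\big)-bkD,$$
which is the lower bound. The upper bounds are Theorem 4.1 and Theorem 5.1 with $s=k$, both proved below. ∎

*Proof of Proposition 3.3.* Assume that $F$ is not constant, since otherwise both sides vanish. Let $\Phi(t)$ be the largest value of $\phi(S)$, over $|S|\le k$, for the map $\sqrt tF$. Lemmas 6.1 and 6.2(c) give, for $|T|=j\le k$,
$$t^j\,\mathbb E\det(\mathbf A_T^\top\mathbf A_T)\le\kappa^je^{\Phi(t)},\qquad\kappa=C^D(kD)^{D-1}.$$
(For $D=1$ the determinant is constant, and Lemma 6.1 suffices.) Take $q^2=4m\kappa$. Expansion in principal minors and Jensen's inequality show that, for $t\ge1$,
$$B(q)\le\log\sum_{|T|\le k}q^{-2|T|}\,\mathbb E\det(\mathbf A_T^\top\mathbf A_T)\le\log\Big(1+\frac{e^{\Phi(t)}}{3t}\Big).$$

If $\Phi(1)\ge1$, take $t=1$ to obtain $B(q)\le\Phi(1)$.

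Otherwise choose $t>1$ with $\Phi(t)=1$. This is possible because $\Phi$ is continuous by (A5) and unbounded by Lemma 6.1. Concavity for each fixed design gives $\Phi(1)\ge1/t$, whereas $B(q)\le e/(3t)$. ∎

### 6.3. Proofs of Section 4

The next lemma explains the saturation at $D$. A design that depends strongly on $w$ has small conditional entropy, and this offsets the cost of decorrelating it.

**Lemma 6.4.** *Let $(w,T)$ be generated by Algorithm 4.1 with any $q>0$, and let $M=\mathbb E|T|$. For both $K=I$ and $K=I_1$,*
$$B(q)\le\mathbb E\psi_w(T)-M\log(q^2/q_*^2)-Mp\log(1+K/k)+kD.$$

*Proof.* Let $\mathbf K=q^{-2}\mathbf V_k\mathbf\Sigma_k^2\mathbf V_k^\top\preceq q^{-2}\mathbf A^\top\mathbf A$. By (A6),
$$\mathbb P(T\mid w)=\frac{\det\mathbf K_{T,T}}{\det(\mathbf I+\mathbf K)}\le q^{-2|T|}\exp\big(\psi_w(T)-\Psi(\mathbf\Sigma_k/q)\big).$$
Take logarithms and expectations. With $H$ denoting Shannon entropy,
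$$B(q)\le\mathbb E\psi_w(T)-M\log q^2+H(T\mid w).\tag{6.6}$$

A Bernoulli variable with mean $u$ has entropy at most $u\log(e/u)$. Since $\sum_j\mu_j=M\le k$, concavity gives
$$H(T)\le\sum_j\mu_j\log(e/\mu_j)\le M\log(m/k)+k\le k\ell.\tag{6.7}$$
We have $H(T\mid w)=H(T)-I$, and also
$$H(T\mid w)\le\sum_j\mathbb E\,h_j\log(e/h_j)=\sum_j\mu_j\log(e/\mu_j)-I_1.$$
Thus, for either choice of $K$,
$$0\le H(T\mid w)\le M\log(m/k)+k-K.\tag{6.8}$$

In particular $u=K/k$ lies in $[0,\ell]$. The inequalities $1+u\le2\ell$ and $p\log((1+u)/D)\le u$ imply
$$p\log(1+u)\le u+p\log(2\min\{D,\ell\}).$$
Multiply by $M$, use $Mu\le K$, and combine with (6.6) and (6.8). ∎

*Proof of Theorem 4.1.* With $q^2=k^pq_*^2$ and $K=I$, Lemma 6.4 reads
$$B(q)\le\mathbb E\psi_w(T)-Mp\log(k+I)+kD.$$
Apply (6.3) with $\rho^{-2}=k+I$ to get $B(q)\le\mathbb E\bar\phi(T)+CkD$. Monotonicity of $\bar\phi$ and Lemma 6.1 finish the proof. ∎

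*Proof of Theorem 4.2.* (a) Let $\kappa=(k\ell)^p$. For the analysis, draw $T\subseteq S$ with probability proportional to $\kappa^{-|T|}\det(\mathbf A_T^\top\mathbf A_T)$. The normalizing constant is $\exp\Psi(\mathbf A_S/\sqrt\kappa)$. Apply (2.1) to $\mathbf A/\sqrt\kappa$ and argue as for (6.6). Since $S$ has $2^k$ subsets,
$$B(q_f\sqrt\kappa)\le\mathbb E\psi_w(T)-p\,\mathbb E|T|\log(k\ell)+k\log2.$$
The bound (6.7) applies to this $T$ as well, so $I\le k\ell$. Use (6.3) with $\rho^{-2}=k\ell$, then monotonicity and Lemma 6.1.

(b) Use $k$ blocks with separate parameters $z_i,x_{i1},\dots,x_{iL}$. Block $i$ has $L$ nonlinear sensors $x_{il}^pz_i$ and $L$ copies of the linear sensor $\tau z_i$, where $\tau=(\log L)^{p/2}/f$. Remaining sensors are zero.

Each diagonal block of $\mathbf A^\top\mathbf A$ has the form $uu^\top+\operatorname{diag}(c)$. Here $(u_j,c_j)=(x_{il}^p,\;p^2x_{il}^{2p-2}z_i^2)$ for a nonlinear sensor, and $(u_j,c_j)=(\tau,0)$ for a linear one. The largest eigenvalue $\Lambda$ of the block is at least $L\tau^2$. Therefore $\sigma_k^2\ge L\tau^2$, which gives the bound on $B(q)$.

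With probability $1-O(1/L)$, all $c_j$ are below $L\tau^2$ and every block contains some $x_{il}^2>\log L$. The first assertion follows from Markov's inequality for $c_j^2$ and a union bound. The second follows from the Gaussian tail.

On this event, the second eigenvalue of every block is below $L\tau^2$. So the range of $\mathbf V_k$ is spanned by the top eigenvectors of the blocks, and GKS selects one sensor per block. The entries of a top eigenvector are proportional to $u_j/(\Lambda-c_j)$. This equals $\tau/\Lambda$ for linear sensors and exceeds $f\tau/\Lambda$ in magnitude for some nonlinear sensor. By the coefficient bound in Section 2.1, every selected sensor is nonlinear.

The proof of Theorem 3.1(a) then gives $\phi(S)\le8kD$. Off the event, $\phi(S)\le k(8D+\log(1+\tau^2))$, which contributes $o(1)$ to the expectation. ∎

### 6.4. Proofs of Section 5

Write $\psi_x(T\mid S)=\psi_x(S\cup T)-\psi_x(S)$, $g_t=\bar\phi(S_t)$, and $d_t=g_{t+1}-g_t$. The greedy rule and (A1) give, for $t<s$,
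$$\mathbb E\psi_\theta(\{j\}\mid S_t)\le d_t\quad\text{for all }j,\qquad d_t\le\frac{g_s}{t+1}.\tag{6.9}$$
We split a weakly dependent design into a part controlled by the greedy increment and a small remainder.

**Lemma 6.5 (Splitting).** *Let $0<\delta\le1$, and let $(x,T)$ be a random design with $\mathbb E|T|\le a$ and $I_1\le\delta^2a$. There is a random design $(x,T')$ with $\mathbb E|T'|\le\delta a$ and $I_1\le2a$ such that, for all $t<s$,*
$$\mathbb E\psi_x(T\mid S_t)\le a\,d_t+\mathbb E\psi_x(T'\mid S_t).$$

*Proof.* Put each $j\in T$ into $T'$ with probability $(1-\mu_j/h_j(x))_+$. Then
$$\mathbb P(j\in T\setminus T'\mid x)\le\mu_j,\qquad h_j'(x):=\mathbb P(j\in T'\mid x)=(h_j(x)-\mu_j)_+.$$
By (A1),
$$\psi_x(T\mid S_t)\le\psi_x(T'\mid S_t)+\sum_{j\in T\setminus T'}\psi_x(\{j\}\mid S_t).$$
The summands are nonnegative, so by (6.9) the sum has expectation at most $\sum_j\mu_jd_t\le ad_t$.

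Pinsker's inequality and Cauchy–Schwarz give
$$\mathbb E|T'|\le\sum_j\sqrt{\mu_j\,\mathrm{Ent}(h_j)}\le\delta a.$$
For $h\ge0$, $\mu>0$, and $h'=(h-\mu)_+$, we have
$$h'\log(h'/\mu)-h'\le h\log(h/\mu)-h+\mu.$$
For $h>\mu$ this follows from $h'\le h$. Otherwise the left side is zero and the right side is nonnegative. The variational formula in (A2) now gives $\mathrm{Ent}(h_j')\le\mathrm{Ent}(h_j)+\mu_j$. Sum over $j$. ∎

*Proof of Theorem 5.1.* Set $\delta=(\varepsilon/5)^2$ and $a_i=\delta^ik$.

*Step 1: the initial design.* Generate $(w,T)$ by Algorithm 4.1 with $q=q_*$. Decorrelate it with $\rho^{-2}=(1+I_1/k)/\delta^2$, and call the result $(x_0,T_0)$. It has $\mathbb E|T_0|\le a_0$ and $I_1\le\delta^2a_0$. Lemma 6.4 with $K=I_1$ and (6.2) give
$$B(q_*)\le\mathbb E\psi_{x_0}(T_0)+CkD\log(1/\delta).\tag{6.10}$$

*Step 2: repeated splitting.* Suppose $(x_i,T_i)$ has $\mathbb E|T_i|\le a_i$ and $I_1\le\delta^2a_i$. Let $T_{i+1}$ be its remainder from Lemma 6.5, and decorrelate with $\rho^2=\delta^3/2$ to obtain $x_{i+1}$. The new design has $\mathbb E|T_{i+1}|\le a_{i+1}$ and $I_1\le\delta^2a_{i+1}$, so the construction continues.

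Fix $t<s$. Put $t_i=\lfloor t/2^i\rfloor$ and $R_i=\mathbb E\psi_{x_i}(T_i\mid S_{t_i})$. Shrinking the conditioning sets in this way makes the polynomial degrees summable. Apply Lemma 6.5, replace $S_{t_i}$ by its subset $S_{t_{i+1}}$ using (A1), and then apply (6.2):
$$R_i\le a_id_{t_i}+R_{i+1}+p\,(t_{i+1}+a_{i+1})\log(2C_0/\delta^3).$$
By Cauchy–Schwarz, $R_i\le\big(a_i\,\mathbb E\psi_\theta([m])^2\big)^{1/2}\to0$. Also $\sum_{i\ge1}(t_i+a_i)\le2s$, and (6.9) gives $d_{t_i}\le2^ig_s/(t+1)$. Summing over $i$ yields
$$R_0\le kd_t+\frac{4\delta k}{t+1}\,g_s+CsD\log(1/\delta).$$
Monotonicity gives $\mathbb E\psi_{x_0}(T_0)\le g_t+R_0$. With (6.10), we obtain
$$B':=B(q_*)-CsD\log(1/\delta)\le g_t+kd_t+\frac{4\delta k}{t+1}\,g_s.\tag{6.11}$$

*Step 3: the greedy recurrence.* Let $B''=B'-4\sqrt\delta\,g_s$. For $\lfloor\sqrt\delta k\rfloor\le t<s$, inequality (6.11) implies
$$B''-g_{t+1}\le(1-1/k)(B''-g_t).$$
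If $B''>0$, iteration gives
$$g_s\ge\big(1-e^{-s/k+\sqrt\delta}\big)B''\ge\big(1-e^{-s/k}-\sqrt\delta\big)B''.$$
The outer inequality is trivial when $B''\le0$. Rearranging gives
$$g_s\ge\frac{1-e^{-s/k}-\sqrt\delta}{1+4\sqrt\delta}\;B'.$$
The coefficient lies between $1-e^{-s/k}-\varepsilon$ and 1. Lemma 6.1 completes the proof. ∎

## 7. Conclusions

The column subset selection guarantee of [10] extends to polynomial forward maps with a factor independent of the parameter dimension and the noise. For a fixed fraction below $1-1/e$ of the benchmark, up to an additive $O(kD)$, the optimal factor is $q_*$ up to $e^{O(D)}$. For fixed $k$, one random linearization with random pivoting attains this order for the full benchmark, while deterministic GKS pivoting does not.

Three questions remain. First, can the factor $k^{(D-1)/2}$ be removed when exactly $k$ sensors must attain the full benchmark? Second, how many Jacobians are needed to attain the guarantee of Theorem 5.1? Third, what replaces the degree for analytic forward maps, such as those from elliptic coefficient problems?

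## Appendix A. Some background results

**(A1) Submodularity.** For $j\notin S$, with $a_j$ the $j$th column of $\mathbf A(x)$,
$$\psi_x(\{j\}\mid S)=\log\big(1+a_j^\top(\mathbf I+\mathbf A_S\mathbf A_S^\top)^{-1}a_j\big).$$
This is nonnegative and nonincreasing in $S$. Hence $\psi_x$ and $\bar\phi$ are monotone and submodular.

**(A2) Entropy** [24]. For $h\ge0$, with expectations under $\gamma$,
$$\mathrm{Ent}(h):=\mathbb E\,h\log(h/\mathbb Eh)=\inf_{c>0}\mathbb E[h\log(h/c)-h+c].$$
This functional is convex. Pinsker's inequality gives $\mathbb E(h-\mathbb Eh)_+\le\sqrt{\mathbb Eh\cdot\mathrm{Ent}(h)/2}$. The Gibbs inequality is $\int u\,d\nu\le\mathrm{KL}(\nu\|\gamma)+\log\int e^u\,d\gamma$.

**(A3) Entropy decay** [11; 1, Chapter 5]. For $|c|\le1$, let $U_ch(x)=\mathbb E\,h(cx+\sqrt{1-c^2}\,g)$ with $g\sim\gamma$. Then $\mathrm{Ent}(U_ch)\le c^2\,\mathrm{Ent}(h)$.

**(A4) Bézout's bound** [23]. For a square system of real polynomial equations, the number of solutions with nonsingular Jacobian is at most the product of the degrees.

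**(A5) Concavity** [13]. If $Y$ has finite second moments and $\epsilon$ is an independent standard Gaussian vector, then $t\mapsto\mathrm{MI}(Y;\sqrt tY+\epsilon)$ is continuous and concave on $[0,\infty)$ and vanishes at zero.

**(A6) Determinantal sampling** [14, 19]. Steps 2 and 3 of Algorithm 4.1 produce $T$ with probability $\det\mathbf K_{T,T}/\det(\mathbf I+\mathbf K)$, where $\mathbf K=q^{-2}\mathbf V_k\mathbf\Sigma_k^2\mathbf V_k^\top$.
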